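# Each Learned Frequency Triples the Worst-Case Dimension Exponent of Bayesian Optimization with Dimension-Scaled Spectral Mixture Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral mixture kernels are attractive because their frequencies can be fitted to data, yet their standard optimization guarantees treat these frequencies as known. We determine the worst-case cost of fitting them in high dimension. The objective lies in the unit ball of a composite kernel that couples a Hamming kernel on $O(d)$ categorical variables with a Cauchy–Gaussian mixture on $d$ continuous variables. The mixture has dimension-scaled product envelopes, one component at frequency zero, and a fixed number $Q$ of components whose frequency vectors have bounded Euclidean norm. Put $p=2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and let $\varepsilon\to0$ with $\log d/\log(1/\varepsilon)\to\infty$. The minimax number of noisy experiments needed to find an $\varepsilon$-optimal design is $d^{(1+o(1))p}$ when the frequencies are known, and $d^{(3^Q+o(1))p}$ when they must be learned. It is $d^{(9^Q+o(1))p}$ when, in addition, all experiments are chosen in advance. The upper bounds follow from a sharp extrapolation inequality for sinusoids with analytic amplitudes. The lower bounds use weak oscillations to conceal the direction of improvement.

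**Keywords:** Bayesian Optimization, Spectral Mixture Kernel, Sample Complexity

## 1 Introduction

An experimental campaign in catalysis or materials science must choose categorical variables, such as metals and supports, together with continuous ones, such as temperatures and flow rates. Only a small part of this space can be tested. The basic theoretical question is how many experiments are needed to find a nearly optimal design, and how much is saved by choosing them adaptively.

In Bayesian optimization (BO), the answer depends on the kernel. Wilson and Adams (2013) [1] proposed learning the kernel by fitting a Gaussian mixture to its spectral density. Zhang, Zhao, He and Hua [2] added Cauchy components and coupled the mixture to the categorical kernels of CoCaBO [3] and CASMOPOLITAN [4]. They refit the hyperparameters after each evaluation, compare different numbers of components, and report gains that grow with the dimension. Their regret bounds, like those in the related manuscript [5], concern a fixed kernel.

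Several authors have studied the cost of an unknown kernel. Berkenkamp et al. (2019) [6] treated unknown lengthscales by gradually enlarging the function class. Ziomek et al. (2025) [7] treated a finite list of priors, with regret growing as the square root of its length. Such a list is exponentially long when it must cover frequency vectors in $d$ dimensions. Closest to our question, Meyer and Musco (2020) [8] showed that active regression on an interval with an unknown $Q$-component spectral mixture needs a number of samples at most quadratic in $Q$, up to logarithms. This suggests that additional components are cheap.

Here, we show that the situation is very different in high dimension. We scale the envelopes with the dimension, following current practice [9], bound the Euclidean norms of the frequencies, and keep one component at frequency zero. Suppose that the accuracy is fine, the dimension is sufficiently large, and $N$ experiments are needed when the other $Q$ frequencies are known. Then $N^{3^Q+o(1)}$ experiments are necessary and sufficient when they are unknown. The worst-case cost is therefore doubly exponential in the number of learned components.

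Furthermore, unknown frequencies make adaptivity valuable. With known frequencies, a predefined design attains the optimal exponent. With unknown frequencies, the best predefined design needs $N^{9^Q+o(1)}$ experiments.

In summary, we obtain matching leading exponents for three versions of mixed-variable optimization in this regime. The factor three comes from a property of functions of one variable: an added cosine component can triple the order to which a function vanishes, and Theorem 4 shows that the resulting factor $3^Q$ is the worst possible.

## 2 Results

### 2.1 Mixed search space and objective class

Fix an integer $Q\ge1$ and a constant $A\ge2$. A design is $z=(h,x)$, where $x\in[0,1]^d$ and $h$ consists of $d_h\le Ad$ categorical variables with at most $A$ levels each. The continuous kernel is

$$
k_x(\tau)=\sum_{q=0}^{Q}w_q\exp\Big(-\frac1d\sum_{i=1}^d b_{qi}|\tau_i|^{\beta_q}\Big)\cos(2\pi\mu_q^\top\tau),\qquad \mu_0=0, \tag{1}
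$$

where $\tau=x-x'$. Component $q$ is Gaussian if $\beta_q=2$ and Cauchy if $\beta_q=1$. Our results hold for every assignment of these types. The Gaussian covariances are diagonal, and the Cauchy envelope is the product over coordinates that appears in [2, Eq. (9)]. As in [2], we set

$$
k_h(h,h')=\exp\Big(\frac1{d_h}\sum_{i=1}^{d_h}\ell_i\mathbf 1\{h_i=h_i'\}\Big),\qquad k=\lambda k_xk_h+(1-\lambda)(k_x+k_h), \tag{2}
$$

with $k_h=1$ if $d_h=0$. The hyperparameters satisfy

$$
\lambda\in[0,1],\qquad w_q,\ b_{qi},\ \ell_i\in[0,A],\qquad \|\mu_q\|_2\le A. \tag{3}
$$

Under this scaling, the exponent and the phase in (1) are both $O(1)$ for a typical pair of designs.

For $\mu=(\mu_1,\dots,\mu_Q)$, let $\mathcal F(\mu)$ be the union, over all other hyperparameters, of the unit balls of the reproducing kernel Hilbert spaces (RKHS) of $k$. Let $\mathcal F=\bigcup_\mu\mathcal F(\mu)$.

An experiment at $z$ returns $f(z)$ plus independent $\mathcal N(0,1)$ noise. A possibly randomized method *succeeds* on a class if, for every $f$ in the class, it returns $\hat z$ with $f(\hat z)\ge\max f-\varepsilon$ with probability at least $2/3$. We compare the least number of experiments that permits success in three settings:

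- $N_{\rm known}$: the class is $\mathcal F(\mu)$ for an arbitrary given $\mu$, and experiments may be adaptive.
- $N_{\rm learned}$: the class is $\mathcal F$, and experiments may be adaptive.
- $N_{\rm fixed}$: the class is $\mathcal F$, and all experiments are chosen before any outcome is seen.

### 2.2 Number of experiments

Write

$$
p=p(\varepsilon)=\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.
$$

**Theorem 1** *In the setting of Section 2.1, let $(N,\kappa)$ be any of*

$$
(N_{\rm known},\,1),\qquad (N_{\rm learned},\,3^Q),\qquad (N_{\rm fixed},\,9^Q).
$$

*For every $\delta\in(0,1)$ there is $C=C(Q,A,\delta)$ such that, whenever $\varepsilon\le1/C$ and $d\ge p^C$,*

$$
\big(d/p^{C}\big)^{(1-\delta)\kappa p}\ \le\ N\ \le\ \big(d/\varepsilon^{5}\big)^{(1+\delta)\kappa p}.
$$

*In particular, $N=d^{(\kappa+o(1))p}$ if $\varepsilon\to0$ and $\log d/\log(1/\varepsilon)\to\infty$.*

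The lower bounds hold even if every hyperparameter other than the frequencies is revealed. The upper bound for $N_{\rm known}$ is attained by a predefined design.

### 2.3 Different numbers of components at fixed accuracy

The growth with $Q$ does not require $\varepsilon$ to tend to zero.

**Theorem 2** *In the setting of Section 2.1, let $j\ge1$ be an integer and $\varepsilon\le(8^jj!)^{-1/2}/25$. There is $c=c(Q,j)>0$ such that, for all sufficiently large $d$,*

$$
N_{\rm learned}\ge c\,d^{\,3^Qj},\qquad N_{\rm fixed}\ge c\,d^{\,9^Qj}.
$$

For example, accuracy $\varepsilon=0.01$ requires $\Omega(d^{3^Q})$ adaptive experiments for every fixed $Q$. Both theorems are proved in Appendix B.

## 3 Discussion

### 3.1 How a weak component hides the optimum

Suppose the objective depends mainly on $t=d^{-1}\sum_i\theta_i(2x_i-1)$, where the signs $\theta_i$ are unknown. An uninformed experiment has $|t|$ of order at most $d^{-1/2}$. If the response vanishes to order $n$ at $t=0$, then about $d^n$ experiments are needed to detect it.

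The response $t$ has $n=1$. The response $t-\omega^{-1}\sin(\omega t)$ is almost the same function when $\omega$ is large, but it has $n=3$. A still weaker oscillation at a higher frequency, with quadratic amplitudes and a small change in the trend, raises the order to nine. This can be repeated for every component. An experimenter who knows the frequency vectors is unaffected, because they point along $\theta$.

### 3.2 Adaptive and predefined designs

A predefined design must distinguish the true objective from every rival with a different optimum. Their difference can contain $2Q$ frequencies, which gives $9^Q$. An adaptive method can place new sampling centers wherever the surviving models disagree. It soon has a center from which each target can be reached along a path where the true objective barely oscillates. Only the rival's $Q$ frequencies then matter.

### 3.3 Scope

These are worst-case statements in large dimension, and they do not conflict with the empirical results of [2]. They count experiments only, and our method is not claimed to be computationally efficient. The upper bounds use the frequency restriction in (3), while the lower bounds remain valid for any larger class. If a mixture has $Q$ learned components and none is held at zero, inclusion of classes places its adaptive factor $\kappa$ between $3^{Q-1}$ and $3^Q$. We do not determine its exact value.

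## 4 Conclusion

For the dimension-scaled composite kernels (1)–(3), each learned frequency multiplies the leading dimension exponent by three under adaptive experimentation and by nine under a predefined design. Every choice of known frequencies has the same leading exponent. An analysis of one fixed kernel therefore misses the dominant worst-case cost in this regime.

## 5 Method Overview

### 5.1 Sampling distributions

Replace each continuous variable by $m$ equally spaced levels, including the endpoints, where $m\ge A$ is a sufficiently large multiple of $\varepsilon^{-2}$. All $D=d+d_h$ variables are now discrete. Let $U=\bigotimes_iU_i$ be the uniform distribution on this grid. Let $\mathcal M$ consist of the product distributions $\nu=\bigotimes_i\nu_i$ with $\nu_i\ge U_i/2$ for all $i$. We write $\nu f=\int f\,d\nu$, and $\bar x(\nu)$ for the mean of $x$ under $\nu$.

### 5.2 Trust region construction

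Put $r=1/(2m\sqrt D)$. The trust region $\mathrm{TR}(\nu)$ of a center $\nu\in\mathcal M$ consists of the product distributions $\nu'$ on the grid with $\|\nu_i'-\nu_i\|_1\le2r$ for all $i$. Experiments drawn from $\nu$ yield importance-sampling estimates of $\nu'f$ throughout this region.

### 5.3 Center selection

The method maintains a set $\mathcal V$ of surviving objectives, initially the whole class. It uses tolerances $\varepsilon_1$ and $\eta$, specified in Appendix B.4.

1. Choose $\nu\in\mathcal M$ such that $|\nu f'-\nu f''|>2\varepsilon_1$ for some $f',f''\in\mathcal V$.
2. Draw a batch of experiments from $\nu$, and estimate $\nu'f$ to accuracy $\eta/8$ on a fine net of $\mathrm{TR}(\nu)$.
3. Discard every objective that misses an estimate by more than $\eta/8$, and return to step 1.

When step 1 has no solution, return a grid maximizer of any survivor. The frequencies never have to be identified.

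## 6 Spectral Mixtures along a Path

### 6.1 Reduction to one variable

Call $g$ a *$(Q,B)$-mixture* if

$$
g(t)=\sum_{q=-Q}^{Q}a_q(t)e^{i\omega_qt},\qquad \omega_{-q}=-\omega_q\in\mathbb R,
$$

where each $a_q$ is entire and $|a_q(t)|\le e^{B(1+|t|^2)}$ on $\mathbb C$. For product distributions $\nu,\nu'$, define the path

$$
\nu_t=\bigotimes_i\big((1-t)\nu_i+t\nu_i'\big),\qquad t\in\mathbb C. \tag{4}
$$

**Lemma 3** *There is $B=B(Q,A)$ such that every $f\in\mathcal F(\mu)$ has the following properties.*

*a) $|f|\le B$, and the maximum of $f$ on the grid is at least $\max f-B/\sqrt m$.*

*b) The function $t\mapsto\nu_tf$ is a $(Q,B)$-mixture with $\omega_q=2\pi\mu_q^\top(\bar x(\nu')-\bar x(\nu))$ for $q\ge0$.*

### 6.2 Extrapolation bound

Write $\|g\|_{[s]}$ for the maximum of $|g|$ on the real interval $[-s,s]$.

**Theorem 4** *Let $Q\ge0$, $B\ge1$ and $\delta\in(0,1)$. There are $C=C(Q,\delta)$ and $\varepsilon_0=\varepsilon_0(Q,B,\delta)>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $g$ is a $(Q,B)$-mixture with $\|g\|_{[1]}\ge\varepsilon$, then*

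$$
\|g\|_{[r]}\ \ge\ \varepsilon\,(r/C)^{(1+\delta)3^Qp(\varepsilon)}\qquad\text{for all }0<r\le1.
$$

No bound or separation is assumed for the frequencies. We outline the argument here and give the proof in Appendix B.2.

At accuracy $\varepsilon$, each amplitude behaves like a polynomial of degree $p$. As the interval shrinks, nearby frequencies merge into clusters. Between mergers, the three-circles theorem prevents the effective degree from increasing. When $j$ clusters merge, Turán's lemma limits the increase to a factor of about $j$. For a symmetric set of frequencies, the product of these factors is at most $3^Q$.

### 6.3 Tripling the order of a zero

A finite sum $G(t)=\sum c_{j,\omega}t^je^{i\omega t}$ has *mass* $\sum|c_{j,\omega}|$. It has *size* at most $\Omega$ if every term has $j\le\Omega$ and $|\omega|\le\Omega$.

**Lemma 5** *Let $G$ be real-valued, with mass at most $2$ and size at most $\Omega\ge1$. Suppose $G(t)=O(t^n)$ at zero. For every integer $1\le l\le n$ and every $\omega\ge2\Omega$, there is a real-valued sum $Y$, with frequencies $0,\pm\omega$ and degrees below $l$, such that*

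$$
G(t)+Y(t)=O(t^{3l}),\qquad \operatorname{mass}(Y)\le(C\Omega)^n\,\omega^{\,l-n-1}.
$$

*The constant $C$ is absolute.*

With $l=n$, the order triples and the correction tends to zero as $\omega\to\infty$. Applying this $Q$ times to $t^j$ and dividing by $\sqrt{j!}$ shows that $3^Q$ cannot be reduced in Theorem 4.

## References

[1] Wilson, A.G., Adams, R.P.: Gaussian process kernels for pattern discovery and extrapolation. ICML (2013)

[2] Zhang, Y., Zhao, C., He, Y., Hua, C.: A Bayesian framework coupling categorical and continuous variables for accelerated catalyst discovery. Preprint

[3] Ru, B., Alvi, A., Nguyen, V., Osborne, M.A., Roberts, S.: Bayesian optimisation over multiple continuous and categorical inputs. ICML (2020)

[4] Wan, X., Nguyen, V., Ha, H., Ru, B., Lu, C., Osborne, M.A.: Think global and act local: Bayesian optimisation over high-dimensional categorical and mixed search spaces. ICML (2021)

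[5] Zhao, C., Zhang, Y., Li, Z., Jin, L., Hua, C., He, Y.: Spectral mixture Bayesian optimization for heterogeneous mixed-variable experimental design. arXiv:2505.17393

[6] Berkenkamp, F., Schoellig, A.P., Krause, A.: No-regret Bayesian optimization with unknown hyperparameters. Journal of Machine Learning Research **20** (2019)

[7] Ziomek, J., Adachi, M., Osborne, M.A.: Time-varying Gaussian process bandits with unknown prior. AISTATS (2025)

[8] Meyer, R.A., Musco, C.: The statistical cost of robust kernel hyperparameter tuning. NeurIPS (2020)

[9] Hvarfner, C., Hellsten, E.O., Nardi, L.: Vanilla Bayesian optimization performs great in high dimensions. ICML (2024)

[10] Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.W.: Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Transactions on Information Theory **58**, 3250–3265 (2012)

[11] Ma, C., Scarlett, J.: A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082 (2026)

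[12] Liu, Y., Singh, A.: Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS (2023)

[13] Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K.: Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025 (2023)

[14] Lattimore, T., Szepesvári, C., Weisz, G.: Learning with good feature representations in bandits and in RL with a generative model. ICML (2020)

[15] Cohn, D., Atlas, L., Ladner, R.: Improving generalization with active learning. Machine Learning **15**, 201–221 (1994)

[16] Nazarov, F.L.: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Mathematical Journal **5**, 663–717 (1994)

[17] Chen, X., Kane, D.M., Price, E., Song, Z.: Fourier-sparse interpolation without a frequency gap. FOCS (2016)

[18] Zhang, R.: Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501 (2026)

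[19] Aronszajn, N.: Theory of reproducing kernels. Transactions of the American Mathematical Society **68**, 337–404 (1950)

[20] Lugosi, G., Mendelson, S.: Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics **19**, 1145–1190 (2019)

## Appendix A Related Work

### A.1 BO with known and unknown kernels

For a known kernel, regret is commonly bounded through information gain [10], and Ma and Scarlett [11] give a general lower bound in the same terms. Liu and Singh [12] show that unknown smoothness can obstruct adaptation. Our lower bounds hold with the smoothness, widths and weights all known.

Averaging over a hidden direction is a standard technique for ridge bandits [13]. It is also known that small arbitrary model errors can make high-dimensional optimization hard [14]. Our results measure how much of this effect $Q$ spectral components can produce. Sampling where surviving models disagree goes back to Cohn et al. [15].

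### A.2 Exponential sums

Turán's lemma and Nazarov's extension [16] control a sum of $n$ exponentials from its values on a short interval, with an exponent linear in $n$. Related estimates underlie Fourier-sparse interpolation [17, 18]. Theorem 4 allows non-polynomial amplitudes, for which the correct exponent is exponential in the number of terms. The matching of Taylor coefficients in Lemma 5 is classical Hermite–Padé approximation, which we iterate at separated scales.

## Appendix B Technical Proofs

### B.1 Proof of Lemma 3

Expand the cosines in (1). Then $k$ is a nonnegative combination, with bounded coefficients, of at most $4Q+3$ product kernels $\prod_ik_i$ with $k_i(z_i,z_i)=1$. Hence $f$ is a sum of that many terms

$$
\Big\langle\bigotimes_i\Psi_i(z_i),\,u\Big\rangle,\qquad \|u\|\le C,
$$

where $\Psi_i$ is a feature map for $k_i$ [19]. In particular, $f$ is bounded. It suffices to treat one term.

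Let $\xi\in\{0,\pm2\pi\mu_1,\dots,\pm2\pi\mu_Q\}$ be its frequency. A categorical factor satisfies $|k_i-1|\le A/d_h$. A continuous factor satisfies

$$
|k_i(\tau)-1-i\xi_i\tau|\le \xi_i^2\tau^2/2+A|\tau|/d,\qquad |\tau|\le1. \tag{B1}
$$

*a)* Round the continuous coordinates of $z$ independently to adjacent grid levels, preserving their means, and call the result $Z$. The linear term in (B1) has mean zero, so $\mathbb E\prod_ik_i(z_i,Z_i)=1+O(1/m)$. With $\Psi=\bigotimes_i\Psi_i$, it follows that

$$
\|\Psi(z)-\mathbb E\Psi(Z)\|^2\le2-2\operatorname{Re}\mathbb E\prod_ik_i(z_i,Z_i)=O(1/m).
$$

Thus $|f(z)-\mathbb Ef(Z)|\le B/\sqrt m$. Take $z$ to be a maximizer.

*b)* Put $v=\bar x(\nu')-\bar x(\nu)$. Each marginal $\nu_{t,i}$ of (4) has total mass one and total variation at most $1+2|t|$. Integrating (B1) against this marginal and its complex conjugate gives

$$
\Big\|\int\Psi_i\,d\nu_{t,i}\Big\|^2\le1-2\xi_iv_i\operatorname{Im}t+(1+2|t|)^2\Big(\frac{\xi_i^2}2+\frac Ad\Big).
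$$

For a categorical coordinate the bound is $1+(1+2|t|)^2A/d_h$. Multiply these bounds, using $1+y\le e^y$ and $\|\xi\|_2\le2\pi A$. The integral of our term has modulus at most

$$
C\exp\big(-(\xi^\top v)\operatorname{Im}t+C(1+|t|^2)\big).
$$

This integral is a polynomial in $t$. Multiplying it by $e^{-i(\xi^\top v)t}$ gives an entire amplitude with the required bound. □

### B.2 Proof of Theorem 4

We use the following form of Turán's lemma [16]. If $v$ is a linear combination of $n$ functions $e^{\zeta t}$ with $\zeta\in\mathbb C$, and $E\subset I$ are real intervals, then

$$
\sup_I|v|\le e^{|I|\max|\operatorname{Re}\zeta|}\,(C_0|I|/|E|)^{n-1}\sup_E|v|,
$$

where $C_0\ge1$ is absolute. Letting exponents coalesce allows polynomial amplitudes with $n$ coefficients in total. Suppose the exponents are $i\omega$ with $\omega\in[-\Delta,\Delta]$. Applying the lemma along rays from zero gives, for complex discs and $\rho\ge1$,

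$$
\max_{|t|\le s}|v|\le e^{\Delta s}(C_0\rho)^n\max_{|t|\le s/\rho}|v|. \tag{B2}
$$

We also need to separate distant frequencies.

**Lemma 6** *Let $v(t)=\sum_IP_I(t)e^{i\omega_It}$ have at most $K$ terms, with $\deg P_I<n$ and real frequencies at least $cn/s$ apart. Then*

$$
\max_I\max_{|t|\le s}|P_I(t)|\le C^n\|v\|_{[s]},\qquad C=C(K,c).
$$

*Proof* Fix distinct $I,I'$. Let $S$ be translation by $u=\min\{\pi/|\omega_I-\omega_{I'}|,\ s/(4Kn)\}$, and put

$$
L=\frac{S-e^{i\omega_{I'}u}}{e^{i\omega_Iu}-e^{i\omega_{I'}u}},\qquad \Pi=\sum_{j=n}^{2n-1}\binom{2n-1}{j}L^j(1-L)^{2n-1-j}.
$$

The denominator is bounded away from zero in terms of $K$ and $c$. The operator $L^n$ annihilates term $I'$, and $(1-L)^n$ annihilates term $I$. Since $L^n$ divides $\Pi$ and $(1-L)^n$ divides $1-\Pi$, the operator $\Pi$ removes term $I'$ and preserves term $I$.

Multiply these commuting operators over all $I'\ne I$. The product extracts term $I$ using translations of length at most $s/2$, with coefficients of total modulus at most $C^n$. Hence $\|P_I\|_{[s/2]}\le C^n\|v\|_{[s]}$. Bernstein's growth inequality for polynomials gives $\max_{|t|\le s}|P_I|\le5^n\|P_I\|_{[s/2]}$. □

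**Step 1: choosing scales.** Put $K=2Q+1$, $R=K^2+2$ and $n_*=(1+\delta)3^Qp$. Choose $\gamma>0$ with $(1+\gamma)^{4R+1}\le1+\delta$.

For $W\ge2$, define $\rho=(2C_0e^W)^{1/\gamma}$. Let $\Lambda\ge2$ be sufficiently large in terms of $W,Q,\gamma$, as specified in Steps 3 and 4. Put $W^+=\max\{2W,\rho\Lambda\}$. Define $W_0=2$, $W_{i+1}=W_i^+$ and $W_*=W_{R^2}$. These numbers depend only on $Q$ and $\delta$.

Consider the set

$$
X=\{1,\ W_*/r\}\cup\big\{\max(1,|\omega_q-\omega_{q'}|/p):\ -Q\le q,q'\le Q\big\}.
$$

It has at most $R$ elements. Therefore some $W\in\{W_0,\dots,W_{R^2}\}$ has no ratio of two elements of $X$ in $(W,W^+]$. Fix this $W$ and its $\rho,\Lambda$.

Let $x_0=1$, and let $x_{l+1}$ be the least element of $X$ exceeding $Wx_l$, for as long as one exists. Put $s_l=1/x_l$. Then

$$
\Lambda s_{l+1}\le s_l/\rho. \tag{B3}
$$

Since $W_*/r\in[x_l,Wx_l]$ for some $l$, one of the scales $s_l$ lies in $[r/W_*,r]$.

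**Step 2: clusters.** Let $\mathcal P_0$ be the partition of $\{-Q,\dots,Q\}$ into singletons. Define $\mathcal P_{l+1}$ by the relation

$$
|\omega_q-\omega_{q'}|\le Wp/s_l.
$$

This relation is transitive: by the choice of $W$, a difference that is at most $2Wp/s_l$ is at most $Wp/s_l$. Frequencies in different classes of $\mathcal P_{l+1}$ are at least $p/s_{l+1}$ apart.

Let $j_l$ be the largest number of classes of $\mathcal P_l$ contained in one class of $\mathcal P_{l+1}$. By symmetry, $\mathcal P_l$ consists of the class of $0$ and some number $Q_l$ of mirror pairs, with $Q_0=Q$.

If the new central class contains $2b+1$ old classes, then $Q_l-Q_{l+1}\ge b$. The same holds if another new class contains $b+1$ old classes. Since $b+1\le2b+1\le3^b$, we have $j_l\le3^{Q_l-Q_{l+1}}$, and so $\prod_lj_l\le3^Q$. Consequently the numbers

$$
n_0=(1+\gamma)p,\qquad n_{l+1}=(1+\gamma)^4j_ln_l
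$$

all lie in $[p,n_*]$.

For each class $I$, let $\omega_I$ be the frequency of one of its members, and set

$$
g_I(t)=\sum_{q\in I}a_q(t)e^{i(\omega_q-\omega_I)t},\qquad M_l(s)=\max_{I\in\mathcal P_l}\max_{|t|\le s}|g_I(t)|.
$$

Then $\|g\|_{[s]}\le KM_l(s)$. By Hadamard's three-circles theorem, $\log M_l(s)$ is convex in $\log s$.

We prove by induction that

$$
M_l(\Lambda_ls_l)\le\Lambda_l^{\,n_l}\|g\|_{[s_l]}, \tag{B4}
$$

where $\Lambda_0=\sqrt p$ and $\Lambda_l=\Lambda$ for $l\ge1$. For small $\varepsilon$ we have $\sqrt p\ge\Lambda$ and $\gamma p\ge1$. Moreover, $\tfrac12p\log p\sim\log(1/\varepsilon)$, so

$$
M_0(\sqrt p)\le e^{B(1+p)}\le p^{n_0/2}\varepsilon.
$$

This proves (B4) for $l=0$. Assume it for $l$, and suppose that $s_{l+1}$ exists.

**Step 3: merging.** Write $s=s_l$, $M=M_{l+1}$ and $n'=\lceil(1+\gamma)n_l\rceil\le(1+\gamma)^2n_l$. Replace each $g_I$, $I\in\mathcal P_l$, by its Taylor polynomial of degree below $n'$. By Cauchy's estimates and (B4), the error on $|t|\le s$ is at most $2\Lambda^{-\gamma p}\|g\|_{[s]}$.

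Each new cluster function is thereby approximated by an exponential polynomial with at most $j_ln'$ coefficients and frequencies of modulus at most $Wp/s$. Its error on the same disc is at most $\vartheta M(s)$, where

$$
\vartheta=2K^2e^{Wp}\Lambda^{-\gamma p}.
$$

Put $H=e^{Wp}(C_0\rho)^{j_ln'}$. Inequality (B2) gives

$$
M(s)\le H\,M(s/\rho)+(H+1)\vartheta M(s).
$$

Let $n=(1+\gamma)^3j_ln_l$. The choice of $\rho$ gives $2H\le\rho^{(1+\gamma)j_ln'}\le\rho^n$. Require $\Lambda^\gamma\ge4K^2e^W\rho^{2\cdot3^Q}$. Then $(H+1)\vartheta\le1/2$, and hence $M(s)\le\rho^nM(s/\rho)$.

By convexity, the slope of $\log M$ as a function of the logarithm of the radius is at most $n$ at all radii below $s/\rho$. Using (B3), we obtain

$$
M(\Lambda s_{l+1})\le\Lambda^nM(s_{l+1}),\qquad M(s_{l+1})\ge(s_{l+1}/s_l)^nM(s_l). \tag{B5}
$$

**Step 4: separating.** Now write $s=s_{l+1}$. Replace each $g_I$, $I\in\mathcal P_{l+1}$, by its Taylor polynomial of degree below $\lceil2n\rceil$. By (B5), the error on $|t|\le s$ is at most $2\Lambda^{-p}M(s)$. The frequencies $\omega_I$ are at least $p/s$ apart, and $\lceil2n\rceil\le5\cdot3^Qp$. Lemma 6 therefore gives $C_1=C_1(Q)\ge1$ such that

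$$
M(s)\le C_1^p\big(\|g\|_{[s]}+2K\Lambda^{-p}M(s)\big)+2\Lambda^{-p}M(s).
$$

Require also $\Lambda\ge8KC_1$ and $\Lambda^\gamma\ge2C_1$. Then

$$
M(s)\le2C_1^p\|g\|_{[s]}\le\Lambda^{\gamma n}\|g\|_{[s]}.
$$

Together with the first inequality in (B5), this proves (B4) for $l+1$. Together with the second, it gives

$$
\|g\|_{[s_{l+1}]}\ge\frac{(s_{l+1}/s_l)^{n_*}}{2KC_1^p}\,\|g\|_{[s_l]}.
$$

Multiply at most $R$ of these inequalities, stopping at a scale in $[r/W_*,r]$. The result is

$$
\|g\|_{[r]}\ge\varepsilon\,(2KC_1^p)^{-R}(r/W_*)^{n_*}\ge\varepsilon\,(r/C)^{n_*}.\qquad\square
$$

### B.3 Proof of Lemma 5

The assumptions on mass and size imply

$$
|G^{(j)}(t)|\le2(2\Omega)^j\qquad(j\ge0,\ -1\le t\le1). \tag{B6}
$$

Let $\chi(\zeta)=\zeta^l(\zeta^2+1)^l$. Let $y$ be the real solution of $\chi(d/du)\,y=0$ with initial data

$$
y^{(j)}(0)=-\omega^{-j}G^{(j)}(0),\qquad 0\le j<3l.
$$

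Then $Y(t)=y(\omega t)$ has the required frequencies and degrees, and $G+Y=O(t^{3l})$. The initial data vanish for $j<n$, so all of them have modulus at most $b=2(2\Omega/\omega)^n$.

The Laplace transform of $y$ is $P/\chi$, where $\deg P<3l$ and the coefficients of $P$ have total modulus at most $3l\,2^lb$. On the circles of radius $1/2$ around $0,i,-i$, we have $|\chi|\ge8^{-l}$ and $|\zeta|\le3/2$. Cauchy's formula therefore bounds all partial-fraction coefficients by $C^lb$. Hence $y$ has mass at most $C^lb$, after enlarging $C$. Substituting $u=\omega t$ multiplies the mass by at most $\omega^{l-1}$. □

### B.4 Proof of the upper bounds in Theorem 1

Take $m=\lceil C\varepsilon^{-2}\rceil$, so that the grid loses at most $\varepsilon/2$ by Lemma 3. Let $C_2$ be a constant for which Theorem 4 holds with each of $0$, $Q$ and $2Q$ frequency pairs. Define

$$
\varepsilon_1=\frac{\varepsilon}{12}(3C_2)^{-(1+\delta)9^Qp(\varepsilon/4)},\qquad \eta=\varepsilon_1(r/C_2)^{(1+\delta)\kappa p(\varepsilon_1)}.
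$$

Since $p=o(\log(1/\varepsilon))$, we have $\varepsilon_1=\varepsilon^{1+o(1)}$ and $p(\varepsilon_1)\sim p$. Below, $B'$ depends only on $Q$ and $A$.

**From averages to values.** We claim that, for $f,f'\in\mathcal F$,

$$
\sup_{\nu\in\mathcal M}|\nu(f-f')|\le2\varepsilon_1\quad\Longrightarrow\quad|f-f'|<\varepsilon/4\ \text{ on the grid}. \tag{B7}
$$

Given a grid point $z$, use the path (4) from $\nu_i=\frac34U_i+\frac14\delta_{z_i}$ to $\nu_i'=\delta_{z_i}$. It stays in $\mathcal M$ for real $|t|\le1/3$. By Lemma 3, $\nu_t(f-f')$ is a $(2Q,B')$-mixture. If $|f(z)-f'(z)|\ge\varepsilon/4$, Theorem 4 gives a value of modulus at least $3\varepsilon_1$ on $[-1/3,1/3]$. This proves (B7). When its conclusion holds, any grid maximizer of $f'$ is $\varepsilon$-optimal for $f$.

**One batch.** Put $J=\lceil4\pi A\sqrt d\,\rceil^Q$. We allow at most $J$ centers, and return an arbitrary design if the method needs more or has no survivor.

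Let $\nu\in\mathcal M$ and $\nu'\in\mathrm{TR}(\nu)$. Every marginal probability of $\nu$ is at least $1/(2m)$, so

$$
\mathbb E_\nu\Big(\frac{d\nu'}{d\nu}\Big)^2\le(1+8mr^2)^D\le e.
$$

An observation multiplied by $d\nu'/d\nu$ thus has mean $\nu'f$ and bounded variance. The median-of-means estimator attains error $\eta/8$ with failure probability $\pi_0$ from $O(\eta^{-2}\log(1/\pi_0))$ such observations [20].

Choose a net of $\mathrm{TR}(\nu)$ that approximates each marginal within $\eta/(8BD)$ in $\ell_1$. Its logarithmic size is at most $Dm\log(CD/\eta)$. Passing to the net changes the average of any member of $\mathcal F$ by at most $\eta/8$. A batch of

$$
C\eta^{-2}Dm\log(CDJ/\eta) \tag{B8}
$$

experiments makes all estimates on the net accurate, except with conditional probability $1/(3J)$.

With probability at least $2/3$, all batches are accurate, and we work on this event. The true objective $f$ always survives. For every center $\nu$ already sampled and every survivor $f'$,

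$$
|\nu'(f-f')|\le\eta/2\qquad\text{for all }\nu'\in\mathrm{TR}(\nu). \tag{B9}
$$

The path from such a center to any target in $\mathcal M$ lies in $\mathrm{TR}(\nu)$ for real $|t|\le r$, because $r\le1/(2m)$.

**Learned frequencies.** Let $\mu$ be a frequency tuple with $f\in\mathcal F(\mu)$. The vectors $(2\pi\mu_q^\top\bar x(\nu))_{q=1}^Q$ lie in a cube of side $4\pi A\sqrt d$. Dividing it into cubes of side at most one partitions $\mathcal M$ into at most $J$ cells. The method does not know this partition.

Suppose a target $\nu'$ is in the same cell as an earlier center $\nu$. Along the path between them, every frequency of $f$ has modulus at most one. These factors can be absorbed into the zero-frequency amplitude. For any survivor $f'$, the function $\nu_t(f-f')$ is therefore a $(Q,B')$-mixture. Theorem 4 and (B9), with $\kappa=3^Q$, imply

$$
|\nu'(f-f')|<\varepsilon_1.
$$

No two survivors then differ by more than $2\varepsilon_1$ at $\nu'$, so $\nu'$ cannot be selected. Each center thus lies in a new cell. The method stops after at most $J$ batches, and (B7) proves success.

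**Known frequencies.** Start from $\mathcal V=\mathcal F(\mu)$, and choose one center in each nonempty cell in advance. Within a cell, the frequencies of both $f$ and $f'$ can be absorbed. Their difference is a $(0,B')$-mixture along the path, so the same argument applies with $\kappa=1$.

**Predefined design.** Use the single center $U$. Along the path to any target, the difference of two members of $\mathcal F$ is a $(2Q,B')$-mixture. Theorem 4, (B9) and (B7) prove success with $\kappa=9^Q$.

**Cost.** Multiply (B8) by $J$. For small $\varepsilon$, we have $(C_2/r)^2\le d/\varepsilon^5$. The total is therefore at most

$$
(d/\varepsilon)^{C}\,(d/\varepsilon^5)^{(1+\delta)\kappa p(\varepsilon_1)}\le(d/\varepsilon^5)^{(1+2\delta)\kappa p},
$$

since $p\to\infty$. Replace $\delta$ by $\delta/2$. □

### B.5 Proof of Theorem 2 and the lower bounds in Theorem 1

Choose $\lambda=1$, $\ell_i=0$ and $w_q=1$, so that $k=k_x$. Take $b_{qi}=1/4$ for Gaussian components and $b_{qi}=1$ for Cauchy components. For $\theta\in\{\pm1\}^d$, put

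$$
t(x)=\frac1d\sum_i\theta_i(2x_i-1),\qquad \psi(x)=\exp\Big(-\frac{\|x-\frac12\mathbf 1\|_2^2}{4d}\Big)\in[e^{-1/16},1].
$$

**Norms.** In the RKHS of either envelope,

$$
\|\psi\,t^j\|\le e^{3/2}\sqrt{8^jj!}. \tag{B10}
$$

Indeed, the Gaussian envelope equals

$$
\psi(x)\psi(x')\exp\Big(\frac{(x-\frac12\mathbf 1)^\top(x'-\frac12\mathbf 1)}{2d}\Big).
$$

Expanding the last factor in powers gives $\|\psi t^j\|^2\le8^jj!$.

For the Cauchy envelope, consider one coordinate. A function $u$ in the unit ball of the kernel $e^{-\tau^2/(4d)}$ satisfies $|u|\le1$ and $|u''|^2\le3/(4d^2)$. It also satisfies $u(0)^2+2d\,u'(0)^2\le1$, because evaluation and differentiation at zero are orthogonal functionals. Its squared norm for the Ornstein–Uhlenbeck kernel $e^{-|\tau|/d}$ on $[0,1]$ is

$$
u(0)^2+\frac d2\int_0^1\Big(u'+\frac ud\Big)^2\le u(0)^2+2d\,u'(0)^2+\frac3{2d}+\frac1d\le1+\frac3d.
$$

By the inclusion theorem for RKHSs [19], $(1+3/d)e^{-|\tau|/d}-e^{-\tau^2/(4d)}$ is positive semidefinite on $[0,1]$. Tensor products preserve this order, and $(1+3/d)^d\le e^3$. This proves (B10).

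Multiplying $\psi t^j$ by $\cos(\omega t+\varphi)$ gives a function with the same norm bound in the component of frequency $\mu=\omega\theta/(\pi d)$. This frequency satisfies (3) whenever $d\ge\omega^2$.

**Responses.** Let $j\ge1$ satisfy $\varepsilon\le(8^jj!)^{-1/2}/25$. Start from $G_0=t^j$, $n_0=j$ and $\Omega_0=j+2$. Apply Lemma 5 successively for $q=1,\dots,2Q$, with some $l_q\le n_{q-1}$ and a frequency $\Omega_q\ge3\Omega_{q-1}$ large enough that

$$
\operatorname{mass}(Y_q)\le\frac{(8n_{q-1})^{-n_{q-1}}}{400Q}. \tag{B11}
$$

Then $G_q=G_{q-1}+Y_q$ has mass at most $2$ and size at most $\Omega_q$. It vanishes to order at least $n_q=3l_q\le\Omega_q$. We use two choices of parameters.

- For Theorem 2, take $l_q=n_{q-1}$. Then $n_q=3^qj$, and $\Omega_q$ depends only on $j$ and $Q$.
- For Theorem 1, take $j$ maximal, so that $j\sim p$ by Stirling's formula. For a small $\gamma>0$, take $l_q=\lceil(1-\gamma)n_{q-1}\rceil$. The mass bound in Lemma 5 is then at most $(C\Omega_{q-1}\Omega_q^{-\gamma})^{n_{q-1}}$. Hence (B11) holds with $\Omega_q=\Omega_{q-1}^{C'}$ for a suitable $C'=C'(Q,\gamma)$. For $\gamma$ and then $\varepsilon$ sufficiently small, we obtain $n_q\ge(1-\delta)3^qp$ and $8\Omega_q^2\le p^C$.

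**Pairs of objectives.** Put $\alpha=(8^jj!)^{-1/2}/10$, and assume $d\ge\Omega_{2Q}^2$. For $N_{\rm known}$ take $q=0$, and for $N_{\rm learned}$ take $q=Q$. In these two cases, set

$$
f_\pm=\pm\alpha\psi\,G_q(t).
$$

For $N_{\rm fixed}$ take $q=2Q$, and divide the corrections between the two objectives:

$$
f_+=\alpha\psi\Big(t^j+2\sum_{i=1}^{Q}Y_i(t)\Big),\qquad f_-=-\alpha\psi\Big(t^j+2\sum_{i=Q+1}^{2Q}Y_i(t)\Big).
$$

Here $f_+-f_-=2\alpha\psi\,G_{2Q}(t)$.

Each objective uses at most $Q$ pairs of nonzero frequencies. By (B10) and (B11), its norm is at most $e^{3/2}/10+1/100<1$. Thus $f_\pm\in\mathcal F$. When $q=0$, both objectives lie in $\mathcal F(\mu)$ for every $\mu$.

In all three cases, $|f_\pm\mp\alpha\psi t^j|\le\alpha/100$. Consequently,

$$
\max f_+\ge0.92\alpha,\qquad \max f_-\ge-0.01\alpha,\qquad f_++f_-\le0.02\alpha.
$$

Since $\varepsilon\le0.4\alpha$, no design is $\varepsilon$-optimal for both. Let $P_\pm$ be the laws of the complete experimental record under $f_\pm$. A successful method must have $\mathrm{TV}(P_+,P_-)\ge1/3$ for every $\theta$.

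**Information.** Write $n=n_q$ and $\Omega=\Omega_q$, and draw $\theta$ uniformly. Taylor's theorem and (B6) give $|G_q(t)|\le2(2\Omega|t|)^n/n!$. For every fixed $x$, Khintchine's inequality gives $\mathbb E_\theta\,t(x)^{2n}\le2^nn!\,d^{-n}$. Therefore

$$
\mathbb E_\theta\,G_q(t(x))^2\le4(8\Omega^2/d)^n. \tag{B12}
$$

Suppose a method uses $T\le(d/(8\Omega^2))^n$ experiments. Note that $\alpha^2\le1/800$.

In the two adaptive cases, let $P_0$ be the law of the record when $f=0$. It does not depend on $\theta$. The chain rule for relative entropy and (B12) give

$$
\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\pm)=\frac12\,\mathbb E_0\sum_{s=1}^T\mathbb E_\theta f_\pm(z_s)^2\le\frac1{400}.
$$

The two signs give the same divergence. For some $\theta$, Pinsker's inequality yields $\mathrm{TV}(P_+,P_-)\le2/\sqrt{800}<1/3$.

For a predefined design, the law of the experiment locations does not depend on the objective. Hence (B12) gives $\mathbb E_\theta\,\mathrm{KL}(P_+\|P_-)\le1/100$. Again $\mathrm{TV}(P_+,P_-)<1/3$ for some $\theta$.

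In each case, success requires more than $(d/(8\Omega_q^2))^{n_q}$ experiments. The first choice of parameters proves Theorem 2, and the second proves the lower bounds in Theorem 1. □
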